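# THE DEPTH OF DECISION TREES GROWN BY ROBUST LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Two disjoint finite point sets in $n$-dimensional real space can be separated completely by solving the robust linear program of Bennett and Mangasarian, cutting along the resulting plane, and repeating on each part. For fixed $n\ge2$ and $N$ integer points with coordinates of magnitude at most $\Delta$, the tree so obtained is shown to have depth $O(N^{n/(n+2)}\log(N\Delta))$. Any optimal solutions may be used, subject to a mild condition at nodes where the two class means coincide. The exponent is exact: there are sets with $\Delta\le N^3$, separable by two parallel planes, for which every such tree has depth $\Omega(N^{n/(n+2)})$. For integer points on a line the depth is $O(\log(N\Delta))$. If each plane is relocated by the optional one-dimensional optimization that accompanies the linear program, and points on the plane receive their own branch, the depth is at most $\log_2N+n-1$ for arbitrary real data.

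KEY WORDS: Linear Programming, Pattern Separation, Decision Trees, Worst-Case Analysis

## 1 INTRODUCTION

Let $\mathcal A$ and $\mathcal B$ be disjoint sets of $m$ and $k$ points in $R^n$, and let $N=m+k$. The robust linear program of Bennett and Mangasarian [2] supplies a plane for every such pair, linearly separable or not. It can therefore be applied again on each side of that plane, until every region contains points of one set only. This is the tree form, due to Bennett [1], of the multisurface method [10]. We ask how deep this tree can be. The depth is the number of linear programs that must be solved one after another, and also the largest number of planes consulted in classifying a point.

For fixed $n\ge2$, with the solution chosen as in Definition 2.1 when the class means coincide, we establish the following:

(i) For integer points with coordinates of magnitude at most $\Delta$, the depth is $O(N^{n/(n+2)}\log(N\Delta))$.

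(ii) Depth $\Omega(N^{n/(n+2)})$ is forced by some integer data with $\Delta\le N^3$, although two planes suffice to separate these data.

(iii) If the threshold at each node is recomputed by the secondary optimization of [2], and points on the plane form a third branch, the depth is at most $\log_2N+n-1$ for all real data.

Thus, for planar integer data with $\Delta=N^3$, the worst depth is $\sqrt N$ up to a logarithmic factor. The secondary optimization, offered in [2] as an optional adjustment of a single plane, reduces this to $\log_2N+1$.

We know of no earlier bound on the depth of this tree other than the obvious $N-1$. The guarantees of [2] concern one plane, and do not say how many points it cuts off. Other splitting rules have been studied more closely. Breiman *et al* [5] identified a tendency of impurity criteria to cut near the ends of the data. Kearns and Mansour [9] bounded the size of impurity-based trees under a weak learning hypothesis, whereas (i) assumes nothing about the labels. Blanc *et al* [3,4] obtained lower bounds for greedy trees that test single Boolean variables, and these do not cover planes computed by a linear program. Logarithmic depth can of course be imposed by requiring each cut to bisect the classes, as in Musin [12]. In (iii) it results from minimizing the average violation, without any balancing constraint.

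The paper is arranged as follows. In Section 2 we define the tree, prove (i) in Theorem 2.7, and prove (ii) in Theorem 2.11 and Corollary 2.12. Proposition 2.8 shows that the case $n=1$ is exceptional, and Example 2.10 shows that a bound on the coordinates is needed. In Section 3 we prove (iii) and compare the two trees.

Our notation is as follows. For a real number $t$ we write $t_+=\max\{t,0\}$. The scalar product of $w$ and $x$ is $wx$, the Euclidean norm is $\|x\|$, and the 1-norm is $\|x\|_1$. An affine function is identified with its vector of coefficients. The symbols $C_d$ and $C_n$ stand for positive constants that depend only on the subscript and may change from line to line. Throughout, $N\ge2$ and $\Delta\ge1$.

## 2 THE DEPTH OF A ROBUST LINEAR PROGRAMMING TREE

The linear program (2.11) of [2] is equivalent to the minimization of

$$F(f):=\frac1m\sum_{x\in\mathcal A}(1-f(x))_++\frac1k\sum_{x\in\mathcal B}(1+f(x))_+\tag{2.1}$$

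over all affine functions $f(x)=wx-\gamma$. The minimum is attained and is at most $F(0)=2$. When the means of $\mathcal A$ and $\mathcal B$ coincide, some minimizers, such as $f=0$, do not divide the data. We first exclude these.

DEFINITION 2.1. **(Proper Solution)** *A minimizer $f$ of (2.1) is proper if $\max_{\mathcal A}f\ge1$ and $\min_{\mathcal B}f\le-1$.*

LEMMA 2.2. *If the means of $\mathcal A$ and $\mathcal B$ differ, every minimizer is proper. If they coincide, proper minimizers exist, and every nonconstant extreme point of the set of minimizers is proper.*

Proof. Let $f$ be a minimizer with $\max_{\mathcal A}f<1$, and put $f_\varepsilon=(1+\varepsilon)(f+1)-1$. For small $|\varepsilon|$,

$$F(f_\varepsilon)=2-(1+\varepsilon)(2-F(f)).$$

Hence $F(f)=2$ and all these $f_\varepsilon$ are minimizers, so $f$ is either constant or not extreme. The case $\min_{\mathcal B}f>-1$ is symmetric.

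If the means differ, take for $w$ a small positive multiple of the mean of $\mathcal A$ minus the mean of $\mathcal B$, and take $\gamma=0$. This gives $F<2$, so every minimizer is proper.

If the means coincide, then $t_+\ge t$ gives $F\ge2$, with equality whenever $f\le1$ on $\mathcal A$ and $f\ge-1$ on $\mathcal B$. For $w=a-b$ with $a\in\mathcal A$ and $b\in\mathcal B$, we have $\max_{\mathcal A}wx>\min_{\mathcal B}wx$. Scaling and shifting gives an $f$ with $\max_{\mathcal A}f=1$ and $\min_{\mathcal B}f=-1$, which is a proper minimizer. ∎

DEFINITION 2.3. **(Primary Tree)** *The root holds $\mathcal A\cup\mathcal B$. A node holding points of one class only is a leaf. At any other node, a proper minimizer $f$ of (2.1) is computed for the points at that node, with $m$ and $k$ their class sizes. The children hold the nonempty ones among the subsets on which $f>0$, $f<0$ and $f=0$. The depth is the largest number of internal nodes on a path from the root.*

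A proper minimizer takes both signs, so every child is smaller than its parent and the depth is at most $N-1$. The results of this section, and their proofs, are unchanged if the points with $f=0$ are joined to either side to make the tree binary. We denote by $D_n(N,\Delta)$ the largest depth of a primary tree on at most $N$ integer points of $[-\Delta,\Delta]^n$.

The upper bound uses three properties of a path, each of which involves one class only.

DEFINITION 2.4. **(Peeling Sequence)** *Nonempty finite sets $\mathcal B_1\supset\dots\supset\mathcal B_D$, of sizes $k_1,\dots,k_D$, form a peeling sequence if there are affine functions $f_i$ and points $x_i\in\mathcal B_i$ such that*

$$f_i(x_i)\le-1,\qquad\sum_{y\in\mathcal B_i}(1+f_i(y))_+\le2k_i,\qquad f_i\ge0\text{ on }\mathcal B_j\text{ for }j>i.\tag{2.2}$$

The points $x_i$ are necessarily distinct. On a path in a primary tree, consider the nodes from which the path continues into $\{f\ge0\}$. Their subsets of $\mathcal B$ form a peeling sequence, because $f$ is proper and $F(f)\le2$. At the remaining internal nodes of the path, the subsets of $\mathcal A$ form a peeling sequence with the functions $-f$. It is therefore enough to bound the length of a peeling sequence.

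We start with a packing lemma. The device of adding a ball and counting its caps comes from the approximation of convex bodies by polytopes, as in Dudley [7] and Bronshtein and Ivanov [6]. Here all the cutting planes pass close to the origin. Each cap can then be swept along a segment, and this gives the exponent that we need.

LEMMA 2.5. *Let $y_i,u_i\in R^d$ and $c_i\in[0,3]$, $i=1,\dots,p$, satisfy*

$$\|y_i\|\le1,\qquad\|u_i\|\le T,\qquad u_iy_i\ge c_i+1,\qquad u_iy_j\le c_i\text{ for }j>i.$$

*Then $p\le C_dT^{d/2}$.*

Proof. We may assume $p\ge1$, in which case $T\ge1$. Suppose first that $\|y_i\|\ge1/2$ for all $i$. Put $h=1/(2T)$ and

$$K_i=\{z\mid\|z\|\le1,\ u_iz>(1-h)\|u_i\|\},\qquad E_i=\{\lambda y_i+z\mid\tfrac78\le\lambda\le1,\ z\in K_i\}.$$

For $x\in E_i$, the inequalities $c_i\le3$ and $h\|u_i\|\le1/2$ give

$$u_ix>\tfrac78(c_i+1)+\|u_i\|-\tfrac12\ge c_i+\|u_i\|.$$

For $x\in E_j$ with $j>i$, we have $u_ix\le c_i+\|u_i\|$ because $c_i\ge0$. The sets $E_i$ are therefore disjoint subsets of the ball of radius 2.

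Since $(1-h/2)^2+h/2\le1$, the cap $K_i$ contains an open cylinder of height $h/2$ and radius $\sqrt{h/2}$. It thus contains an open ellipsoid with one semiaxis $h/4$ and $d-1$ semiaxes $\sqrt{h/2}$. For $d\ge2$, project this ellipsoid on the plane orthogonal to $y_i$. The $(d-1)$-volume of the projection is at least a constant times the product of the $d-1$ shortest semiaxes, and so is at least $h^{d/2}/C_d$. Every line parallel to $y_i$ that meets the projection meets $E_i$ in a segment of length at least $1/16$. Hence $\operatorname{vol}E_i\ge T^{-d/2}/C_d$. This also holds for $d=1$, where $E_i$ has length at least $1/16$. Comparison of volumes gives $p\le C_dT^{d/2}$.

In general, group the indices according to the integer $r\ge0$ for which $2^{-r-1}<\|y_i\|\le2^{-r}$. The case just proved, applied to $2^ry_i$ and $2^{-r}u_i$, bounds the size of group $r$ by $C_d(2^{-r}T)^{d/2}$. Summing over $r$ completes the proof. ∎

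To apply the lemma we need coordinates adapted to the points that remain. For a peeling sequence and an affine function $g$, let

$$|g|_i:=\sum_{y\in\mathcal B_i}|g(y)|.$$

These seminorms decrease with $i$. The next lemma limits the number of steps during which they can remain comparable.

LEMMA 2.6. *In a peeling sequence in $R^d$, $d\ge1$, suppose that $\mathcal B_s$ affinely spans $R^d$, that $t\ge s$, and that*

$$|g|_s\le2|g|_t\quad\text{for every affine }g.\tag{2.3}$$

*Then $t-s\le C_dk_s^{d/(d+2)}$.*

Proof. Let $p=t-s\ge1$. Taking $g=1$ in (2.3) gives $k_s\le2k_t$. The hypotheses are invariant under affine changes of coordinates, so we may place the origin at the mean of $\mathcal B_t$. By (2.3), the function $u\mapsto\sum_{y\in\mathcal B_t}|uy|$ is a norm. John's theorem [8] states that every norm on $R^d$ lies between a Euclidean norm and $\sqrt d$ times that norm. After a linear change of coordinates we therefore have

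$$\|u\|\le\sum_{y\in\mathcal B_t}|uy|\le\sqrt d\,\|u\|\quad\text{for all }u.\tag{2.4}$$

For $s\le i<t$ write $f_i(x)=c_i-u_ix$. Then $c_i$ is the mean of $f_i$ on $\mathcal B_t$, where $f_i\ge0$. By (2.2), $k_t(1+c_i)\le2k_i\le4k_t$, so $0\le c_i\le3$. It follows from (2.4) that

$$\|u_i\|\le\sum_{y\in\mathcal B_t}|c_i-f_i(y)|\le2c_ik_t\le6k_s.$$

The $x_i$ are distinct points of $\mathcal B_s$. Applying (2.3) and (2.4) to the $d$ coordinate functions gives

$$\sum_{i=s}^{t-1}\|x_i\|\le\sum_{y\in\mathcal B_s}\|y\|_1\le2d^{3/2}.$$

At least $p/2$ of these $x_i$ thus have norm at most $\rho:=4d^{3/2}/p$. By (2.2), $u_ix_i\ge c_i+1$ and $u_ix_j\le c_i$ for $j>i$. Lemma 2.5, applied to the corresponding vectors $x_i/\rho$ and $\rho u_i$, yields

$$p/2\le C_d\left(24d^{3/2}k_s/p\right)^{d/2}.$$

Solving for $p$ proves the lemma. ∎

It remains to count how often the coordinates must be renewed. We do this by a volume argument of the kind used for cutting plane methods.

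THEOREM 2.7. **(Upper bound on the depth)** *For all $n$, $N$ and $\Delta$,*

$$D_n(N,\Delta)\le C_nN^{n/(n+2)}\log(N\Delta).\tag{2.5}$$

Proof. Consider a peeling sequence of integer points of $[-\Delta,\Delta]^n$ with $k_1\le N$. Divide it into at most $n+1$ stretches, on each of which the affine hull of $\mathcal B_i$ is constant. Fix a stretch whose hull has dimension $d$. If $d=0$, the stretch has one term. Otherwise some $d$ of the coordinates parametrize the hull. Retaining only these, we may assume that each $\mathcal B_i$ in the stretch consists of integer points of $[-\Delta,\Delta]^d$ and affinely spans $R^d$.

Let $U_i=\{g\mid|g|_i\le1\}\subset R^{d+1}$. These convex sets increase with $i$, and each contains the cube of half-side $1/((d+1)N\Delta)$ centered at the origin. Evaluation at $d+1$ affinely independent points of $\mathcal B_i$ is a linear map with nonzero integer determinant, and it takes $U_i$ into $[-1,1]^{d+1}$. Therefore

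$$\left(\frac2{(d+1)N\Delta}\right)^{d+1}\le\operatorname{vol}U_i\le2^{d+1}.\tag{2.6}$$

Divide the stretch into consecutive blocks. A block that starts at $s$ ends at the last index $t$ of the stretch for which (2.3) holds. If another block follows, there is a $g$ with $|g|_{t+1}=1$ and $|g|_s>2$. The set $\frac34g+\frac14U_s$ lies in $U_{t+1}$ by convexity. It is disjoint from $U_s$, since $|\cdot|_s>\frac32-\frac14$ on it. Hence

$$\operatorname{vol}U_{t+1}\ge(1+4^{-d-1})\operatorname{vol}U_s.$$

By (2.6) there are at most $C_d\log(N\Delta)$ blocks. By Lemma 2.6 each has at most $C_dN^{d/(d+2)}\le C_dN^{n/(n+2)}$ terms. Summing over the stretches, and over the two peeling sequences of a path, gives (2.5). ∎

On the line much more is true.

PROPOSITION 2.8. *$D_1(N,\Delta)\le C_1\log(N\Delta)$.*

Proof. For a peeling sequence of integers put $\Phi_i=k_i\sum_{y\in\mathcal B_i}(y-\min\mathcal B_i)$. This is a nonincreasing sequence of integers in $[0,2N^2\Delta]$. For $i<D$ the function $f_i$ is nonconstant. Suppose that its slope $w$ is positive, and let $S=\sum_{y\in\mathcal B_{i+1}}f_i(y)$. By (2.2),

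$$w\Phi_{i+1}\le k_{i+1}S,\qquad w\Phi_i\ge k_i(S+k_{i+1})>0,\qquad S+k_{i+1}\le2k_i.$$

With $r=k_{i+1}/k_i$, these give $\Phi_{i+1}/\Phi_i\le r(1-r/2)\le1/2$. There are thus at most $1+\log_2(2N^2\Delta)$ such indices. Reflection gives the same bound for negative slopes. ∎

We next show that the exponent in (2.5) is attained for every $n\ge2$. A long peeling sequence is not enough for this, because each of its planes must actually solve the linear program. The following duality certificate ensures that it does.

LEMMA 2.9. *Let $\mathcal A=\{0\}$, and let $ux\le1$ for all $x\in\mathcal B$. Suppose that $x_1,\dots,x_n\in\mathcal B$ are linearly independent, that $ux_r=1$ for each $r$, and that*

$$\sum_{x\in\mathcal B}x=\theta(x_1+\dots+x_n)\quad\text{for some }0<\theta<1.\tag{2.7}$$

*Then $f(x)=1-2ux$ is the unique minimizer of (2.1).*

Proof. Put $v(x_r)=1-\theta$, and $v(x)=1$ at the other points of $\mathcal B$. Then $\sum v(x)x=0$, and $\tau:=\frac1k\sum v(x)$ lies in $(0,1)$. Since $t_+\ge vt$ for $0\le v\le1$, every affine $g$ satisfies

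$$F(g)\ge\tau(1-g(0))+\frac1k\sum_{x\in\mathcal B}v(x)(1+g(x))=2\tau.$$

Equality holds exactly when $g(0)=1$, $g(x_r)=-1$ for each $r$, and $g\ge-1$ on the rest of $\mathcal B$. The function $f$ meets these conditions, and the equalities determine it. ∎

EXAMPLE 2.10. **(Depth $N-1$ with large coordinates)** Let $\mathcal A=\{0\}$ and $\mathcal B=\{1,-2,4,\dots,b\}$, where $b=(-2)^{k-1}$. The sum of $\mathcal B$ is $\theta b$ with $\theta=\frac23+\frac1{3b}$, which lies in $(0,1)$ for $k\ge2$. By Lemma 2.9 the solution is $1-2x/b$, and it cuts off only the point $b$. By induction the depth is $N-1$. The same holds when the line is embedded in $R^n$. Thus $\Delta$ cannot be dropped from (2.5). Taking $k=\lfloor\log_2N\rfloor$ and using Proposition 2.8 also shows that $D_1(N,N^3)$ has order $\log N$.

With small coordinates, the plan is to put about $q^n$ groups of points in a cone whose apex is close to the single point of $\mathcal A$. Successive planes shave one group at a time from opposite sides of the cone. Each plane also removes about $q^2$ points near the apex. These act as a counterweight and restore (2.7) for the next group. The resulting $q^n$ planes on about $q^{n+2}$ points account for the exponent.

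THEOREM 2.11. **(Lower bound on the depth)** *For all integers $n\ge2$ and $q\ge2$ there are disjoint sets $\mathcal A=\{0\}$ and $\mathcal B$ of integer points in $R^n$, with*

$$N\le10^5n^2q^{n+2},\qquad\Delta\le10^{16}n^7q^{n+8},\tag{2.8}$$

*for which every primary tree has depth $q^n-1$. The slab between two parallel planes contains $\mathcal A$ and no point of $\mathcal B$.*

Proof. Put $D=q^n-1$ and $\theta=7/8$. We construct vectors $u_i,t_i$ and groups of nonzero points $P_1,\dots,P_D$ with the following properties.

(a) For $i<D$, we have $\frac12<u_ix\le1$ on $P_i$. Equality holds at $n$ linearly independent points whose sum is $t_i$.

(b) For $l<i\le D$, we have $u_lx<\frac12$ on $P_i$.

(c) For each $i$, the sum of the points of $P_i\cup\dots\cup P_D$ is $\theta t_i$.

These suffice, with $\mathcal B=P_1\cup\dots\cup P_D$. Indeed, let $i<D$. At the node holding $0$ and $P_i\cup\dots\cup P_D$, Lemma 2.9 gives the unique solution $1-2u_ix$. It is negative on $P_i$ and positive at all other points of the node. The group $P_D$ will be a single point, so one further plane completes the tree.

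*The planes.* List the $q^n$ points of the grid $\{0,\dots,q-1\}^{n-2}\times\{0,\dots,q^2-1\}$ as $(a_i,j_i)$, $i=0,\dots,D$, so that consecutive points are at distance 1 and $j_i$ is nondecreasing. The usual back-and-forth order does this. For $n=2$ the vectors $a_i$, and the coordinates $\xi$ below, are absent. Put

$$H=100nq^2,\qquad H_i=H-j_i+\|a_i\|^2,\qquad s_i=(-1)^i,$$

$$\beta=\frac1{100nH},\qquad b_i=\beta\left(1-\frac i{2D}\right),\qquad\mu_i=2b_iH_i.$$

The $H_i$ lie in an interval of length $H/100$ that contains $H$. The $b_i$ decrease from $\beta$ to $\beta/2$, and $0<n\mu_i<1/40$. Write $x=(\xi,\eta,h)\in R^{n-2}\times R\times R$, let $e=(0,0,1)$, and define

$$\psi_i(x)=s_i(\eta+2a_i\xi)-H_ih,\qquad u_ix=\psi_i(x)/\mu_i.\tag{2.9}$$

*The points.* For the moment we allow repeated points. For $1\le i\le D$ let $\sigma_i=(a_{i-1}+a_i)/2$ and

$$t_i=\bigl(s_i\sigma_i,\ s_i(H_i-2a_i\sigma_i+n\mu_i),\ 1\bigr),\qquad t_i^*=2e-t_i.$$

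Thus $t_i^*$ is the reflection of $t_i$ in the $h$-axis. Substitution in (2.9), with $2(a_{i+1}-a_i)\sigma_{i+1}=\|a_{i+1}\|^2-\|a_i\|^2$, gives

$$\psi_i(t_i)=n\mu_i,\qquad\psi_i(t_{i+1}^*)=j_i-j_{i+1}+n\mu_{i+1}\in[-1,\tfrac1{40}]\quad(i<D).\tag{2.10}$$

For $1\le i<D$, the counterweight is placed at $z_i=-\omega_ie$, where $\omega_i=(b_{i-1}+b_i)/2$. Since $u_lz_i=\omega_i/(2b_l)$,

$$\tfrac12<u_iz_i<1,\qquad u_lz_i<\tfrac12\text{ for }l<i.\tag{2.11}$$

By the first of these relations, there is an integer $r_i$ such that

$$y_i:=-\theta t_{i+1}-(1-\theta)t_i-r_iz_i\quad\text{satisfies}\quad1<u_iy_i<2.\tag{2.12}$$

In particular, $\psi_i(t_i)$ and $\psi_i(y_i)$ both lie in $(0,1/40)$. With $\varepsilon_i=r_i\omega_i-2\theta$, we can also write

$$y_i=\theta t_{i+1}^*-(1-\theta)t_i+\varepsilon_ie.\tag{2.13}$$

Applying $\psi_i$ and using (2.10) gives $H_i|\varepsilon_i|\le\frac78+\frac1{320}+\frac1{40}$, so $|\varepsilon_i|\le1/H$. Consequently $1<r_i\omega_i<2$, and

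$$100nH<r_i<400nH.\tag{2.14}$$

For $i<D$, let $P_i$ consist of $n$ copies of $t_i/n$, two copies of $y_i/2$, and $r_i$ copies of $z_i$. Let $P_D=\{\theta t_D\}$. By (2.12), the sum of $P_i$ is $\theta(t_i-t_{i+1})$ for $i<D$, which proves (c). Relations (2.10)–(2.12) give (a), apart from linear independence.

*Verification of (b).* In view of (2.11), it is enough to show that $\psi_l(x)<0$ for $l<i$ when $x=t_i$ and, if $i<D$, when $x=y_i$.

Suppose that $i-l$ is odd. At these points the entries of $\xi$ have magnitude at most $q$, and $h>1/2$. Hence

$$\psi_i(x)+\psi_l(x)=2s_i(a_i-a_l)\xi-(H_i+H_l)h\le2nq^2-0.99H<0.$$

Since $\psi_i(x)>0$, we obtain $\psi_l(x)<0$.

Suppose that $i-l$ is even. Put $\alpha=a_i-a_l$, $\Gamma=j_i-j_l+\|\alpha\|^2$ and $\delta=\psi_i-\psi_l$. The two grid points are distinct and are joined by an even number of unit steps, so $j_i-j_l+\|\alpha\|_1\ge2$. As $\alpha$ has integer entries, it follows that $\Gamma\ge2$ and that each entry of $\alpha$ has magnitude at most $\Gamma/2$. From (2.9),

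$$\delta(s_i\sigma,\eta,1)=\Gamma+2\alpha(\sigma-a_i).$$

For $\sigma=\sigma_i$ or $\sigma_{i+1}$, the vector $2(\sigma-a_i)$ is zero or a signed coordinate vector. Therefore $\delta(t_i)$ and $\delta(t_{i+1}^*)$ lie in $[\Gamma/2,3\Gamma/2]$. Thus $\delta(t_i)\ge1$ and, by (2.13),

$$\delta(y_i)\ge\frac78\cdot\frac\Gamma2-\frac18\cdot\frac{3\Gamma}2-|\varepsilon_i|\,|H_i-H_l|\ge\frac\Gamma4-\frac1{100}>\frac14.$$

Since $\psi_i<1/40$ at both points, $\psi_l=\psi_i-\delta$ is negative there. This proves (b).

*Passage to distinct integer points.* The coordinates of the points above, and the numbers $\mu_i/2$, are integer multiples of $1/Q$, where $Q=6400n^2HD$. Each $\psi_l$ has integer coefficients whose magnitudes sum to at most $2H$. Hence each strict inequality used in (a) and (b), written in terms of $\psi_l$, holds with slack at least $1/Q$.

Put $M=400nH$ and $\Lambda=4HMQ$. We displace each point by $\zeta/\Lambda$, where $\zeta$ is an integer vector with entries of magnitude at most $M$. This changes each $\psi_l$ by at most $1/(2Q)$ and each coordinate by less than $1/(2Q)$. The strict inequalities are therefore preserved, distinct points remain distinct, and the last coordinate of every point remains nonzero.

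For the $r$ copies of $y_i/2$ or of $z_i$, take $\zeta=(2p-r-1)e$, $p=1,\dots,r$. This is permitted by (2.14). For the $n$ copies of $t_i/n$, take the $n-1$ vectors

$$(e_p,\,-2a_ie_p,\,0),\quad p=1,\dots,n-2,\qquad(0,\,s_iH_i,\,1),$$

where the $e_p$ are the coordinate vectors of $R^{n-2}$, together with the negative of their sum. The displayed vectors form a basis of the kernel of $\psi_i$. The $n$ displaced points thus affinely span the plane $u_ix=1$, and so are linearly independent. The displacements in each group sum to zero. Properties (a)–(c) now hold, and all points are distinct.

Finally, multiply all points and all $t_i$ by $\Lambda$, and divide the $u_i$ by $\Lambda$. The coordinates become integers of magnitude at most $3H\Lambda$. Together with (2.14), this gives (2.8). Every point of $\mathcal B$ now has $|h|\ge1$, so the planes $h=\pm1/2$ bound the required slab. ∎

COROLLARY 2.12. **(The exact exponent)** *For each $n\ge2$ and all $N$,*

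$$C_n^{-1}N^{n/(n+2)}\le D_n(N,N^3)\le C_nN^{n/(n+2)}\log N.$$

Proof. The upper bound is (2.5). For large $N$, take the largest $q$ with $10^5n^2q^{n+2}\le N$ in Theorem 2.11. Since $(n+8)/(n+2)\le5/2$, the coordinates are then at most $N^3$. The remaining values of $N$ are absorbed in the constant. ∎

REMARK 2.13. By (2.14), the groups $P_1,\dots,P_{D-1}$ have sizes within a factor 5 of one another. The average depth of a data point in Theorem 2.11 therefore has the same order as the largest depth. The choice $q=2$ gives depth $2^n-1$ on $O(n^22^n)$ points with coordinates of $O(n)$ bits.

REMARK 2.14. The lower bound survives small changes in the problem. Consider any of the first $D-1$ nodes, with solution $f$. Using $t_+-vt\ge\min\{v,1-v\}|t|$ in the proof of Lemma 2.9 gives

$$F(g)-F(f)\ge\frac1{8k}\Bigl(|g(0)-1|+\sum_r|g(x_r)+1|\Bigr)\ge\kappa\|g-f\|.$$

By Cramer's rule, $1/\kappa$ may be taken polynomial in $q$ for fixed $n$. This has two consequences.

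First, adding a sufficiently small positive multiple of $\|w\|^2$ to (2.1), as in a class-weighted support vector machine, leaves these planes unchanged. This is an instance of the exact regularization of Mangasarian and Meyer [11].

Second, $\mathcal A$ need not be a single point. Replacing it by any finite set in the ball of radius $\rho\le\kappa/2$ about the origin changes $F(g)$ by at most $\rho\|g\|$. Every new minimizer is then within $4\rho\|f\|/\kappa$ of $f$. Since $|f|\ge1/\Lambda$ on the original data and $\|f\|\le1+4H$, the first $D-1$ splits persist for some $\rho$ with $1/\rho$ polynomial in $q$. After rescaling, the lower bound therefore holds with $m=k$, if $N^3$ is replaced by a power of $N$ depending on $n$.

## 3 COMPARISON WITH SECONDARY OPTIMIZATION

Once $w$ has been found, Bennett and Mangasarian [2, (2.1c)] suggest that the threshold may be recomputed by minimizing

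$$\varphi(\gamma)=\frac1m\sum_{x\in\mathcal A}(\gamma-wx)_++\frac1k\sum_{x\in\mathcal B}(wx-\gamma)_+.\tag{3.1}$$

They restrict $\gamma$ to $[\min_{\mathcal A}wx,\ \max_{\mathcal B}wx]$. When this interval is nonempty, $\varphi$ is nonincreasing to its left and nondecreasing to its right, so their solutions minimize (3.1) over all real $\gamma$. We use the unrestricted problem, which also covers the separable case.

A *secondary tree* is grown as in Definition 2.3, with $w$ taken from a proper minimizer of (2.1) and $\gamma$ replaced by any minimizer of (3.1). The separate branch for points on the plane is now retained. A binary tree of at most twice the depth results on replacing each plane by two nearby parallel planes.

THEOREM 3.1. **(Logarithmic depth of the secondary tree)** *For any disjoint nonempty finite sets $\mathcal A$ and $\mathcal B$ in $R^n$, every secondary tree has depth at most*

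$$\log_4(mk)+n\le\log_2N+n-1.$$

Proof. Consider a node with class sizes $m'$ and $k'$. Let $m_+,k_+$ count the points of the two classes with $wx>\gamma$, and let $m_-,k_-$ count those with $wx<\gamma$. At a minimizer of (3.1), the right derivative is nonnegative and the left derivative is nonpositive. These conditions read

$$\frac{m_+}{m'}+\frac{k_+}{k'}\le1,\qquad\frac{m_-}{m'}+\frac{k_-}{k'}\le1.\tag{3.2}$$

Hence $m_+k_+\le m'k'/4$ and $m_-k_-\le m'k'/4$. Since $wx$ is not constant on the points of the node, the affine hull of the points on the plane has smaller dimension than that of the node.

At every internal node, the product of the class sizes and the dimension of the hull are both at least 1. A path from the root to an internal node therefore makes at most $\log_4(mk)$ moves to a side of a plane, and at most $n-1$ moves onto a plane. Adding one for the root and using $mk\le N^2/4$ gives the result. ∎

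The weights $1/m$ and $1/k$ were introduced in [2] to deal with the null solution. In (3.2) they serve a second purpose: on each side of the plane they reduce the product of the class sizes by a factor of at least four.

EXAMPLE 3.2. **(Alternating points)** Take $N$ consecutive integer points on a line, assigned alternately to $\mathcal A$ and $\mathcal B$. Each leaf holds one point, and each dividing plane contains at most one point. A tree of depth $p$ can therefore separate at most $2^{p+1}-1$ of these points, so $p\ge\log_2(N+1)-1$. The bound $\log_2N+n-1$ is thus within $n$ of the best worst-case depth of any tree of planes.

The worst-case depths of the two trees, for fixed $n$, compare as follows.

| Data | Primary tree | Secondary tree |
|---|---|---|
| Integer, $\Delta=N^3$, $n=1$ | $\Theta(\log N)$ | $\log_2N+O(1)$ |
| Integer, $\Delta=N^3$, $n\ge2$ | $\Omega(N^{n/(n+2)})$ and $O(N^{n/(n+2)}\log N)$ | $\log_2N+O(1)$ |
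| Real, $n\ge1$ | $N-1$ | $\log_2N+O(1)$ |

## 4 CONCLUSIONS

For integer data with coordinates of magnitude at most $N^3$, in fixed dimension $n\ge2$, trees grown from proper solutions of the robust linear program have worst-case depth $N^{n/(n+2)}$ up to a logarithmic factor. The lower bound holds on data that two planes separate, and no choice among optimal solutions avoids it. Recomputing each threshold by the secondary optimization, with a separate branch for points on the plane, gives logarithmic depth on all data. These results concern depth and make no claim about accuracy on new points. The logarithmic gap in Corollary 2.12 remains open.

## REFERENCES

1. K. P. Bennett, *Decision Tree Construction via Linear Programming,* Proceedings of the 4th Midwest Artificial Intelligence and Cognitive Science Society Conference, 1992, pp. 97-101.
2. K. P. Bennett and O. L. Mangasarian, *Robust Linear Programming Discrimination of Two Linearly Inseparable Sets,* Optimization Methods and Software 1, 1992, pp. 23-34.
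3. G. Blanc, J. Lange, M. Qiao and L.-Y. Tan, *Decision Tree Heuristics Can Fail, Even in the Smoothed Setting,* arXiv:2107.00819, 2021.
4. G. Blanc, J. Lange and L.-Y. Tan, *Top-Down Induction of Decision Trees: Rigorous Guarantees and Inherent Limitations,* arXiv:1911.07375, 2019.
5. L. Breiman, J. H. Friedman, R. A. Olshen and C. J. Stone, *Classification and Regression Trees,* Wadsworth, Belmont 1984.
6. E. M. Bronshtein and L. D. Ivanov, *The Approximation of Convex Sets by Polyhedra,* Siberian Mathematical Journal 16, 1975, pp. 852-853.
7. R. M. Dudley, *Metric Entropy of Some Classes of Sets with Differentiable Boundaries,* Journal of Approximation Theory 10, 1974, pp. 227-236.
8. F. John, *Extremum Problems with Inequalities as Subsidiary Conditions,* in *Studies and Essays Presented to R. Courant on His 60th Birthday,* Interscience, New York 1948, pp. 187-204.
9. M. Kearns and Y. Mansour, *On the Boosting Ability of Top-Down Decision Tree Learning Algorithms,* Journal of Computer and System Sciences 58, 1999, pp. 109-128.
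10. O. L. Mangasarian, *Multisurface Method of Pattern Separation,* IEEE Transactions on Information Theory IT-14(6), 1968, pp. 801-807.
11. O. L. Mangasarian and R. R. Meyer, *Nonlinear Perturbation of Linear Programs,* SIAM Journal on Control and Optimization 17, 1979, pp. 745-752.
12. O. R. Musin, *Class-Balanced Cuts as a Regularizer for Trees with Local Neural Networks,* arXiv:2611.39119, 2026.
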